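# A short proof of the gear composition theorem for stable set polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the graph obtained from a graph $H$ by replacing a simplicial edge $e$ with a gear, and let $H^e$ be obtained from $H$ by subdividing $e$. Galluccio, Gentile and Ventura derived a linear description of $STAB(G)$ from those of $STAB(H)$ and $STAB(H^e)$. Their proof combines a case analysis of the supports of facets with a computer enumeration of the vertices of $2^{16}$ polyhedra. We prove the same theorem, in full generality, by a short argument that needs no computer. The geared inequalities come from König's edge-colouring theorem, and the g-lifted inequalities come from Hall's theorem.

*Key words:* stable set polytope, gear composition, bipartite matching.

## 1. Introduction

A set of nodes of a graph $G=(V_G,E_G)$ is *stable* if it spans no edge. The incidence vectors of these sets are the vertices of the *stable set polytope* $STAB(G)$. A standard way of finding a linear description of this polytope is to cut $G$ into pieces and combine descriptions for the pieces. Chvátal [3] did so for clique cutsets, and Barahona and Mahjoub [1] for cutsets of two nodes.

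The *gear composition* of Galluccio, Gentile and Ventura [6] replaces a simplicial edge of a graph $H$ with a fixed graph on eight nodes. It produces facets that play a central part in their work on claw-free graphs [9]. The main theorem of [7] (Theorem 3.1 there and here) describes the stable set polytope of the resulting graph. The proof in [7] classifies the coefficients that a facet can have on the gear. Facets that vanish somewhere on the gear are handled by a case analysis of their supports. The remaining facets are encoded in a mixed-integer system with 24 binary variables, which is split into $2^{16}$ subproblems and solved with the program PORTA.

Later work treats general compositions along two cliques. Galluccio, Gentile and Ventura [8] describe the polytope of a 2-clique-bond in terms of those of four related graphs. Faenza, Oriolo and Stauffer [4, 5] give extended formulations for compositions of strips. To extract the explicit inequalities of [7] from such results, one must still analyse the piece that contains the gear. We know of no earlier proof of the theorem that avoids the computer.

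Our proof does not classify the facets of $STAB(G)$. We take a point that satisfies the proposed system and write its restriction to the gear as an average of stable sets in two ways. In the first, the two ends of the gear are used together often; in the second, seldom. Each construction is a bipartite matching argument, and the geared and g-lifted inequalities can be read off from them. These two constructions, Lemmas 3.2 and 3.3, are the contribution of this paper.

The framework around them adapts known ideas, and we prove what we need of it. A piece attached along two cliques is summarized by four optimal values, and one distinguishes two cases according to the sign of their alternating sum. This device belongs to the literature on strips and 2-joins; see [4, 5, 8, 11]. For convex hull proofs by explicit construction of convex combinations, see Zuckerberg [12] and Bärmann and Schneider [2].

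Section 2 defines the composition and the inequalities, and checks their validity. Section 3 proves that they suffice. Section 4 comments on $\mathcal G$-perfect graphs.

We write $N(v)$ for the set of neighbours of $v$, and $x(U)$ for $\sum_{v\in U}x_v$. The inequality $\pi^Tx\le\pi_0$ is denoted by $(\pi,\pi_0)$ and identified with its positive multiples. Its *roots* are the stable sets $S$ with $\pi(S)=\pi_0$. Recall that $STAB(G)$ is full dimensional, and that every facet defining inequality other than a nonnegativity inequality has $\pi\ge0$. By full dimensionality, if $Q$ is a clique, then every facet defining inequality other than the *clique inequality* $x(Q)\le1$ has a root that misses $Q$. A *5-wheel* $(h:C)$ consists of a chordless 5-cycle $C$ and a *hub* $h$ adjacent to all its nodes. Its inequality is $x(C)+2x_h\le2$.

A random stable set $S$ *represents* a vector $x$ if $\Pr[v\in S]=x_v$ for every node $v$. Thus $x\in STAB(G)$ if and only if some random stable set of $G$ represents $x$. In that case $S$ meets a clique $Q$ with probability $x(Q)$.

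We use three textbook facts about a bipartite multigraph with sides $U$ and $U'$; see [10].

- **König's theorem.** If all degrees are at most $k$, the edges can be partitioned into $k$ matchings, some possibly empty.
- **Hall's theorem, defect form.** Let $k\ge0$ be an integer. If every $Y\subseteq U$ has at least $|Y|-k$ neighbours, then some matching covers all but at most $k$ nodes of $U$.
- **Augmentation.** For every matching $M$, some maximum matching covers all the nodes covered by $M$. Indeed, switching along an augmenting path uncovers no node.

## 2. The inequalities of a geared graph

An edge $v_1v_2$ is *simplicial* if $K_1=N(v_1)\setminus\{v_2\}$ and $K_2=N(v_2)\setminus\{v_1\}$ are nonempty cliques. These cliques may intersect or coincide. The following exchange argument is that of [7, Proposition 2.1].

**Proposition 2.1.** *Let $v_1v_2$ be a simplicial edge of a graph $H$, and let $(\pi,\pi_0)$ define a facet of $STAB(H)$. Suppose it is neither a nonnegativity inequality nor the clique inequality of $K_1\cup\{v_1\}$ or $K_2\cup\{v_2\}$. Then $\pi_{v_1}=\pi_{v_2}$.*

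*Proof.* Some root $S$ misses $K_1\cup\{v_1\}$. The set $(S\setminus\{v_2\})\cup\{v_1\}$ is stable and has weight at least $\pi_0-\pi_{v_2}+\pi_{v_1}$. Hence $\pi_{v_1}\le\pi_{v_2}$, and equality follows by symmetry. ∎

The *gear* $B$ is the union of the two 5-wheels
$$W_1=(h_1:a,d_1,b_1,c,h_2),\qquad W_2=(h_2:a,d_2,b_2,c,h_1).$$
In other words, it consists of the 6-cycle $(a,d_1,b_1,c,b_2,d_2)$ and two adjacent hubs, where $h_i$ is also adjacent to $a,c,b_i,d_i$. We call the cliques $D_i=\{b_i,d_i\}$, $i=1,2$, the *ends* of $B$. No edge joins the two ends.

**Definition 2.2** ([6]). *Let $e=v_1v_2$ be a simplicial edge of $H$, and let $R=H-\{v_1,v_2\}$. The* geared graph *$G=(H,B,e)$ is obtained from the disjoint union of $R$ and $B$ by joining every node of $K_i$ to both nodes of $D_i$, for $i=1,2$. The graph $H^e$ is obtained from $H$ by subdividing $e$ with a new node $t$.*

Subscripts $R$ and $B$ denote the restrictions of a vector to $V_R$ and $V_B$. Let
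$$\mathcal A=\{\{a,c\},\{b_1,c\},\{b_2,c\},\{d_1,a\},\{d_2,a\}\}.$$
For a vector $x$ defined at least on $V_B$, put $p_i=x(D_i)$ and
$$
\begin{aligned}
\gamma(x)&=\max\Big\{x(V_B)+x_{h_1}+x_{h_2}-2,\ \ \max_{A\in\mathcal A}x(V_B\setminus A)-1\Big\},\\
\ell(x)&=\max\big\{x(V_B)-2,\ \ x_{d_1}+x_a+x_{d_2}-1,\ \ x_{b_1}+x_c+x_{b_2}-1\big\}.
\end{aligned}
$$

**Definition 2.3** ([6, 7]). *Let $(\pi,\pi_0)$ be valid for $STAB(H)$ and different from $x_{v_1}+x_{v_2}\le1$, with $\pi_{v_1}=\pi_{v_2}=\lambda>0$. Its* geared inequalities *are the six linear inequalities expressed by*
$$\pi_R^Tx_R+\lambda\,\gamma(x)\le\pi_0. \tag{1}$$
*Let $(\pi,\pi_0)$ be valid for $STAB(H^e)$, with $\pi_{v_1}=\pi_t=\pi_{v_2}=\lambda>0$. Its* g-lifted inequalities *are the three linear inequalities expressed by*
$$\pi_R^Tx_R+\lambda\,(1+\ell(x))\le\pi_0. \tag{2}$$

Writing one inequality for each term of the maxima gives exactly the inequalities (1)–(4) of [7].

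Call a vector on $V_B$ *admissible* if it is nonnegative and satisfies the clique inequalities of $B$ and the 5-wheel inequalities of $W_1$ and $W_2$.

**Lemma 2.4.** *If $x$ is admissible, then $\gamma(x)\le\min\{1,p_1+p_2\}$ and $\ell(x)\le\min\{p_1,p_2\}$.*

*Proof.* For $A\in\mathcal A$, the set $V_B\setminus A$ is the union of two triangles, one through each hub. Adding the inequalities of $W_1$ and of the triangle $\{h_2,b_2,d_2\}$ gives $x(V_B)+x_{h_1}+x_{h_2}\le3$. Hence $\gamma(x)\le1$.

The triangles $\{h_1,h_2,a\}$ and $\{h_1,h_2,c\}$ give $\gamma(x)\le p_1+p_2$: use both for the first term of $\gamma$, and one of them for each other term. Finally, the inequalities of $W_{3-i}$ and of the edges $ad_{3-i}$ and $cb_{3-i}$ bound the three terms of $\ell(x)$ by $p_i$. ∎

**Lemma 2.5.** *The geared and g-lifted inequalities are valid for $STAB(G)$.*

*Proof.* Let $x$ be the incidence vector of a stable set of $G$, and let $S$ be the part of this set in $R$. Then $x_B$ is admissible, so Lemma 2.4 applies. Moreover $p_i\in\{0,1\}$, and $S$ misses $K_i$ when $p_i=1$.

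If some $p_i=1$, then $S\cup\{v_i\}$ is stable in $H$ and $\gamma(x)\le1$. Otherwise $\gamma(x)\le0$, and $S$ is stable in $H$. In both cases (1) holds.

If $p_1=p_2=1$, then $S\cup\{v_1,v_2\}$ is stable in $H^e$ and $\ell(x)\le1$. Otherwise $\ell(x)\le0$, and $S\cup\{t\}$ is stable in $H^e$. In both cases (2) holds. ∎

## 3. The composition theorem

**Theorem 3.1** (Galluccio, Gentile and Ventura [7]). *Let $e=v_1v_2$ be a simplicial edge of a graph $H$, and let $G=(H,B,e)$. Then $STAB(G)$ is the solution set of the system consisting of:*

- *the nonnegativity and clique inequalities;*
- *the 5-wheel inequalities of $W_1$ and $W_2$;*
- *the geared inequalities associated with facet defining inequalities of $STAB(H)$;*
- *the g-lifted inequalities associated with facet defining inequalities of $STAB(H^e)$;*
- *the facet defining inequalities of $STAB(H)$ whose coefficients on $v_1$ and $v_2$ are zero.*

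The statement in [7] lists all (lifted) 5-wheel inequalities. That version follows, because these inequalities are valid and, together with nonnegativity, imply the two used here.

*Proof.* The system defines a rational polytope, which contains $STAB(G)$ by Lemma 2.5. It therefore suffices to show that every rational solution $x$ lies in $STAB(G)$. Put
$$u=\max\{p_1,\ p_2,\ \gamma(x)\},\qquad q=\max\{0,\ p_1+p_2-1,\ \ell(x)\}. \tag{3}$$
For stable sets $T$ of $B$ and $S$ of $R$, let
$$I(T)=\{i:T\cap D_i\ne\emptyset\},\qquad J(S)=\{i:S\cap K_i=\emptyset\}.$$
So $I(T)$ lists the ends that $T$ uses, and $J(S)$ lists the ends that $S$ leaves available. The three subsections below establish the following facts.

1. Some random stable set $T$ of $B$ represents $x_B$ and has $\Pr[I(T)\ne\emptyset]=u$ (Lemma 3.2).
2. Some random stable set $T$ of $B$ represents $x_B$ and has $\Pr[I(T)=\{1,2\}]\le q$ (Lemma 3.3).
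3. Some random stable set $S$ of $R$ represents $x_R$ and has $\Pr[J(S)\ne\emptyset]\ge u$. Some, possibly different, $S$ represents $x_R$ and has $\Pr[J(S)=\{1,2\}]\ge q$ (Lemma 3.4).

Let $w\in\mathbb R^{V_G}$, and let $\alpha$ be the maximum weight of a stable set of $G$. We must show that $w^Tx\le\alpha$.

For $J\subseteq\{1,2\}$, let $f(J)$ be the maximum weight of a stable set $T$ of $B$ with $I(T)\subseteq J$. The function $f$ is nondecreasing, and $w(T)\le f(I(T))$. Also $w(S)+f(J(S))\le\alpha$, because $S\cup T$ is stable whenever $I(T)\subseteq J(S)$. Hence, for any random stable sets $S$ and $T$ that represent $x_R$ and $x_B$,
$$w^Tx=\mathbb E\,w(S)+\mathbb E\,w(T)\le\alpha+\mathbb E f(I(T))-\mathbb E f(J(S)). \tag{4}$$
The clique inequality of $K_i\cup D_i$ gives
$$\Pr[i\in I(T)]=p_i\le1-x(K_i)=\Pr[i\in J(S)],\qquad i=1,2. \tag{5}$$

Write $f_0,f_1,f_2,f_{12}$ for the values of $f$ at $\emptyset,\{1\},\{2\},\{1,2\}$, and let $\delta=f_1+f_2-f_0-f_{12}$. With brackets denoting indicators,
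$$
\begin{aligned}
f(J)&=f_0+(f_{12}-f_2)\,[1\in J]+(f_{12}-f_1)\,[2\in J]+\delta\,[J\ne\emptyset]\\
&=f_0+(f_1-f_0)\,[1\in J]+(f_2-f_0)\,[2\in J]-\delta\,[J=\{1,2\}].
\end{aligned}
$$
If $\delta\ge0$, use the first expression, with $T$ from fact 1 and the first $S$ of fact 3. If $\delta<0$, use the second expression, with $T$ from fact 2 and the second $S$ of fact 3.

In either case the three indicators have nonnegative coefficients. By (5) and the choice of $S$ and $T$, each has expectation at $I(T)$ no larger than at $J(S)$. So $\mathbb E f(I(T))\le\mathbb E f(J(S))$, and (4) yields $w^Tx\le\alpha$. ∎

In the next two subsections we build a list of $n$ stable sets of $B$ in which each node $v$ occurs $nx_v$ times. A uniformly random member of such a list represents $x$. We put
$$s=1-x_{h_1}-x_{h_2},$$
and note that $0\le x_a,x_c\le s$ when $x$ is admissible.

### 3.1. Using the two ends together

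**Lemma 3.2.** *Every rational admissible vector $x$ is represented by a random stable set of $B$ that meets $D_1\cup D_2$ with probability $u=\max\{p_1,p_2,\gamma(x)\}$.*

*Proof.* A stable set that contains a hub meets at most one end. We therefore put as much of $D_i$ as possible into sets without a hub. The amount will be
$$m_i=\min\big\{s,\ \min\{x_{b_i},s-x_c\}+\min\{x_{d_i},s-x_a\}\big\}\ge0. \tag{6}$$
Expanding, $m_i$ is the least of the five numbers $\mu$ in the following table.

| $\mu$ | $p_i-\mu\le x_{h_{3-i}}$ is the inequality of | $p_1+p_2-\mu$ equals |
|---|---|---|
| $p_i$ | nonnegativity of $x_{h_{3-i}}$ | $p_{3-i}$ |
| $s$ | the triangle $\{h_i,b_i,d_i\}$ | $x(V_B\setminus\{a,c\})-1$ |
| $s-x_a+x_{b_i}$ | the triangle $\{h_i,a,d_i\}$ | $x(V_B\setminus\{b_i,c\})-1$ |
| $s-x_c+x_{d_i}$ | the triangle $\{h_i,c,b_i\}$ | $x(V_B\setminus\{d_i,a\})-1$ |
| $2s-x_a-x_c$ | the wheel $W_i$ | $x(V_B)+x_{h_1}+x_{h_2}-2$ |

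The second and third columns show, respectively, that
$$p_i-m_i\le x_{h_{3-i}}\qquad\text{and}\qquad p_1+p_2-\min\{m_1,m_2\}=u. \tag{7}$$

By symmetry assume $m_1\ge m_2$. By (6) there are rationals
$$0\le y_{b_i}\le\min\{x_{b_i},s-x_c\},\qquad 0\le y_{d_i}\le\min\{x_{d_i},s-x_a\}$$
with $y_{b_i}+y_{d_i}=m_i$. Put $y_a=x_a$ and $y_c=x_c$.

Take a 6-cycle whose *edges* are named $a,d_1,b_1,c,b_2,d_2$, in this order. Its matchings are the stable sets of $B-\{h_1,h_2\}$. Let $o_i$ be the common endnode of $b_i$ and $d_i$, and add the chord $z=o_1o_2$ with weight $y_z=s-m_1$. The nodes $o_1$ and $o_2$ are opposite, so the graph is still bipartite. The total $y$-weight at each node is at most $s$, with equality at $o_1$.

Let $n$ be a common denominator of $x$ and $y$, and replace each edge $j$ by $ny_j$ parallel copies. König's theorem partitions these copies into $ns$ matchings. Every one of them covers $o_1$, which has degree $ns$. A matching that meets $D_2$ avoids $z$, and hence meets $D_1$. Discarding $z$, we get $ns$ stable sets of $B$, of which exactly $nm_2$ meet both ends.

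Append $nx_{h_1}$ copies of $\{h_1\}$ and $nx_{h_2}$ copies of $\{h_2\}$, so that the list has $n$ sets. For each $i$, there remain $n(p_i-m_i)$ occurrences of $b_i$ and $d_i$ to be placed. By (7), we can put them into distinct copies of $\{h_{3-i}\}$, and these sets stay stable.

Now every node $v$ occurs $nx_v$ times, and still exactly $nm_2$ sets meet both ends. The number of sets that meet $D_1\cup D_2$ is thus $n(p_1+p_2-m_2)$, which equals $nu$ by (7). ∎

### 3.2. Keeping the two ends apart

**Lemma 3.3.** *Every rational admissible vector $x$ is represented by a random stable set of $B$ that meets both ends with probability at most $q=\max\{0,p_1+p_2-1,\ell(x)\}$.*

*Proof.* Let $n$ be a common denominator of $x$, and start with $n$ empty sets, called *slots*. Put $h_1$ into $nx_{h_1}$ slots and $h_2$ into $nx_{h_2}$ others. Among the remaining $ns$ slots, put $a$ into the first $nx_a$ and $c$ into the last $nx_c$. Then $nr$ slots contain both $a$ and $c$, where
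$$r=\max\{0,\ x_a+x_c+x_{h_1}+x_{h_2}-1\}.$$

A slot *accepts* $v\in D_1\cup D_2$ if it contains no neighbour of $v$. Form a bipartite graph $\Gamma$ by taking $nx_v$ copies of each such $v$ and joining them to the slots that accept $v$. For nonempty $X\subseteq D_1\cup D_2$, let $\Delta(X)$ be $x(X)$ minus the fraction of slots that accept some node of $X$. If $Y$ is a set of copies and $X$ is the set of their originals, then $Y$ has at least $|Y|-n\Delta(X)$ neighbours in $\Gamma$. The values of $\Delta$ are as follows.

| $X$ | slots accepting no node of $X$ are those containing | $\Delta(X)$ |
|---|---|---|
| $\{b_i\}$ | $h_i$ or $c$ | $x_{b_i}+x_{h_i}+x_c-1$ |
| $\{d_i\}$ | $h_i$ or $a$ | $x_{d_i}+x_{h_i}+x_a-1$ |
| $D_i$ | $h_i$, or both $a$ and $c$ | $p_i+x_{h_i}+r-1$ |
| $\{b_1,b_2\}$ | $c$ | $x_{b_1}+x_c+x_{b_2}-1$ |
| $\{d_1,d_2\}$ | $a$ | $x_{d_1}+x_a+x_{d_2}-1$ |
| any other | both $a$ and $c$ | $x(X)+r-1$ |

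In the first three rows $\Delta(X)\le0$. This is the clique inequality of a triangle, except in the third row with $r>0$, where it is the inequality of $W_i$. In the next two rows $\Delta(X)\le\ell(x)$. In the last row
$$\Delta(X)\le p_1+p_2+r-1=\max\{p_1+p_2-1,\ x(V_B)-2\}.$$
So $\Delta(X)\le q$ for all $X$. By Hall's theorem, $\Gamma$ has a matching $M$ with $|M|\ge n(p_1+p_2-q)$.

Let $\Gamma_i$ be the subgraph induced by the slots and the copies of $b_i$ and $d_i$. By the first three rows and Hall's theorem, the maximum matchings of $\Gamma_i$ cover all these copies. By augmentation, one of them, say $M_i$, also covers every slot covered by the edges of $M$ in $\Gamma_i$.

Put each copy into the slot assigned to it by $M_1$ or $M_2$. A slot receives at most one node of each end, and no edge joins the ends, so all slots remain stable. Every node $v$ now occurs $nx_v$ times. At least $|M|$ slots meet $D_1\cup D_2$, so at most $np_1+np_2-|M|\le nq$ slots meet both ends. ∎

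### 3.3. The graph outside the gear

**Lemma 3.4.** *Let $x$ satisfy the system of Theorem 3.1, and define $u$ and $q$ by (3). Then $x_R$ is represented by*

*a) a random stable set of $R$ that misses at least one of $K_1,K_2$ with probability at least $u$, and also by*

*b) a random stable set of $R$ that misses both $K_1$ and $K_2$ with probability at least $q$.*

*Proof.* We first check that $x_R\in STAB(R)$. Consider a facet defining inequality of $STAB(R)$ that is neither a nonnegativity nor a clique inequality. It has a root that misses $K_1$ and a root that misses $K_2$. With zero coefficients on $v_1$ and $v_2$, it is valid for $STAB(H)$. Adding $v_1$ to the first root and $v_2$ to the second gives two new roots, which raise the dimension of the face by two. So the inequality defines a facet of $STAB(H)$ and belongs to the system.

Hence some random stable set of $R$ represents $x_R$. It misses $K_i$ with probability $1-x(K_i)\ge p_i$. It therefore misses at least one of the cliques with probability at least $\max\{p_1,p_2\}$, and both with probability at least $\max\{0,p_1+p_2-1\}$. It remains to prove a) when $u=\gamma(x)$, and b) when $q=\ell(x)$.

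a) Suppose $u=\gamma(x)$. Then $p_1\le u\le\min\{1,p_1+p_2\}$ by (3) and Lemma 2.4. Extend $x_R$ to a vector $y$ on $V_H$ by
$$y_{v_1}=p_1,\qquad y_{v_2}=u-p_1.$$
Since $0\le y_{v_i}\le p_i$ and $u\le 1$, the vector $y$ is nonnegative and satisfies the clique inequalities of $K_i\cup\{v_i\}$ and $\{v_1,v_2\}$. By Proposition 2.1, any other facet defining inequality $(\pi,\pi_0)$ of $STAB(H)$ has $\pi_{v_1}=\pi_{v_2}=\lambda\ge0$. Then
$$\pi^Ty=\pi_R^Tx_R+\lambda\gamma(x)\le\pi_0,$$
by (1) if $\lambda>0$, and because $x_R\in STAB(R)$ if $\lambda=0$. Thus $y\in STAB(H)$.

A random stable set representing $y$ contains $v_1$ or $v_2$ with probability $u$, and it then misses $K_1$ or $K_2$. Its restriction to $R$ is as required.

b) Suppose $q=\ell(x)$. Then $0\le q\le\min\{p_1,p_2\}\le1$ by (3) and Lemma 2.4. Extend $x_R$ to a vector $y$ on $V_{H^e}$ by
$$y_{v_1}=y_{v_2}=q,\qquad y_t=1-q.$$
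This vector is nonnegative and satisfies the clique inequalities of $K_i\cup\{v_i\}$ and $\{v_i,t\}$, for $i=1,2$. Apply Proposition 2.1 to the simplicial edges $v_1t$ and $tv_2$ of $H^e$. It shows that any other facet defining inequality $(\pi,\pi_0)$ of $STAB(H^e)$ has $\pi_{v_1}=\pi_t=\pi_{v_2}=\lambda\ge0$. Then
$$\pi^Ty=\pi_R^Tx_R+\lambda(1+\ell(x))\le\pi_0,$$
by (2) if $\lambda>0$, and because $x_R\in STAB(R)$ if $\lambda=0$. Thus $y\in STAB(H^e)$.

A random stable set representing $y$ meets each clique $\{v_i,t\}$ with probability one. So with probability $q$ it avoids $t$ and contains both $v_1$ and $v_2$, and it then misses both $K_1$ and $K_2$. Its restriction to $R$ is as required. ∎

This establishes facts 1–3 and completes the proof of Theorem 3.1. Nothing was assumed about $K_1\cap K_2$, so the case $K_1=K_2$ needs no separate treatment.

## 4. A remark on $\mathcal G$-perfection

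In [7], $\mathcal G$ is the family of facet defining inequalities generated from rank and 5-wheel inequalities by sequential lifting and by the two operations of Definition 2.3. A graph is *$\mathcal G$-perfect* if $\mathcal G$ and nonnegativity describe its stable set polytope. Section 4 of [7] deduces from Theorem 3.1 that $(H,B,e)$ is $\mathcal G$-perfect whenever $H$ and $H^e$ are, and iterates this to obtain a class of $\mathcal G$-perfect claw-free graphs.

We do not repeat those deductions. They rely on the computer only through Theorem 3.1, so the proof above removes that reliance from them as well. The separate results of [6, 7] that facets of $STAB(H)$ and $STAB(H^e)$ yield facet defining geared and g-lifted inequalities are neither used nor reproved here.
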